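\documentclass[letterpaper,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}

\title{Stable childcare allocation by numbering the seats}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the theorem of Atay and Romero-Medina that their two-period childcare market has a stable matching. The assumptions are that each school uses one strict priority order in both periods, and that a family accepts only a second-period claim at a school, alone or together with a first-period slot at that same school. We number the seats of each school and let every student prefer the higher numbers. One counting argument then removes the complementarity, and existence follows without an algorithm or any outside theorem. Under the same assumptions, the numbering also shows that their adapted deferred acceptance mechanism is strategy-proof for students and returns the student-optimal stable matching.
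\end{abstract}

\maketitle

\section{Introduction}

A place in a public childcare facility usually comes with the right to stay the following year. Families who need care only next year therefore have a reason to compete for this year's slots. Motivated by the system in Madrid, \citet{arm23} propose to allocate the current slot and the claim on next year's slot as separate objects. Some families then ask for the claim alone, while others need both objects at one school. Although these objects are complements, the authors show that a stable matching exists when priorities are the same in both periods. They also show that an adaptation of student-proposing deferred acceptance, called $aSPDA$, is strategy-proof for students.

The difficulty in this market is that the two quotas interact. A school may reject a student because its first period is full, and later lose a first-period student to someone who competes only for the second period. A proof that follows the algorithm must show that the earlier rejection is still justified after the slot has fallen vacant.

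We avoid this question. Number the seats of a school $1,2,\dots$, and let seat $k$ be available in each period whose quota is at least $k$. Among seats that give a student the same bundle, let her prefer the higher number. Each student now needs just one seat. To see that a student who cannot get a seat cannot block either, look at the first seat not held by someone of higher priority (Lemma~\ref{lem:count}).

Our results assume a common strict priority across periods, and that every acceptable bundle is a second-period claim, possibly with a first-period slot at the same school. This covers the domain of \citet{arm23}; Remark~\ref{rem:domain} explains how we read its definition. The numbering gives existence in two paragraphs (Theorem~\ref{thm:stable}). It also turns $aSPDA$ into ordinary one-to-one deferred acceptance, which gives strategy-proofness and student-optimality (Theorem~\ref{thm:sp}). Existence can fail if a first-period slot alone is acceptable (Proposition~\ref{pro:exit}). All proofs are self-contained.

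\subsection{Related literature}

\citet{arm23} prove existence by following the rejection chains of $aSPDA$, in the manner of \citet{gs62}. For incentives they appeal to the Scenario Lemma of \citet{df81}. Other formulations of dynamic childcare allocation behave differently: in that of \citet{kmt14}, no mechanism is both stable and strategy-proof.

The shortest alternative route we know treats the first-period quota as a cap on one type of student. Such caps are studied by \citet{as03} and \citet{a05}, and nested quotas by \citet{bfim10}. More generally, greedy choice under a matroid constraint is substitutable and size monotone, so that the theorems of \citet{f03} and \citet{hm05} apply; see \citet{ey26} for a recent treatment. On the domain of Atay and Romero-Medina, our conclusions can also be obtained from this literature. Our contribution is the proof, which needs no property of choice functions, no fixed-point theorem and no rural hospitals theorem.

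Several ingredients are borrowed. Splitting a school into seats is classical \citep{gs85}. The closest constructions are the two copies of a school with which \citet{hyy13} implement minority reserves, and the slot-specific priorities of \citet{ks16}. That nested quotas can be represented by seats is the known fact that nested matroids are transversal \citep{bm06}. Taking the highest available seat is the latest-free-slot rule for scheduling unit jobs with deadlines \citep[Problem 16-4]{clrs09}. The extremal argument in Theorem~\ref{thm:stable} is that of \citet{s96}, applied to envy-free matchings as in \citet{wr18}. Lemma~\ref{lem:block} is a form of Hwang's blocking lemma, and we follow its proof in \citet{gs85}. The incentive result it yields in one-to-one markets is due to \citet{df81} and, for a single student, also to \citet{r82}.

Section~\ref{sec:model} sets out the model, Section~\ref{sec:results} contains the proofs, and Section~\ref{sec:conclusion} discusses longer horizons.

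\section{Model}\label{sec:model}

Let $I$ and $S$ be finite sets of students and schools. School $s$ has an integer quota $q_s^t\ge 0$ in each period $t\in\{1,2\}$. It has one strict priority order $\pi_s$ on $I$, used in both periods. We say that $j$ \emph{outranks} $i$ at $s$ if $j\,\pi_s\,i$.\footnote{If a school may declare a student unacceptable, treat its bundles as unacceptable to her, whatever she reports. Nothing else changes.}

A \emph{bundle} is a pair $b=(b^1,b^2)\in(S\cup\{\emptyset\})^2$, consisting of a first-period slot and a second-period claim. It \emph{uses} period $t$ if $b^t\neq\emptyset$. Student $i$ has a strict preference $\succ_i$ over bundles, and $b$ is \emph{acceptable} to her if $b\succ_i(\emptyset,\emptyset)$.

\begin{definition}
A preference is \emph{priority-only} if every acceptable bundle has the form $(\emptyset,s)$. It satisfies \emph{willingness-to-remain} if every acceptable bundle has the form $(s,s)$. The domain $\mathbf P$ consists of the preferences of these two kinds.
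\end{definition}

Our proofs do not distinguish the two kinds, so we work on a larger domain.

\begin{definition}
The bundles $(s,s)$ and $(\emptyset,s)$ are the \emph{continuing bundles at $s$}. The domain $\mathbf D\supseteq\mathbf P$ consists of all preferences whose acceptable bundles are continuing.
\end{definition}

Thus a continuing bundle involves one school, and if it uses a period it uses every later one.

\begin{remark}\label{rem:domain}
The displayed conditions in Definition~2 of \citet{arm23} do not mention $(s,\emptyset)$ or $(\emptyset,s)$. The sentence introducing that definition requires that a first-period slot be wanted only together with the claim at the same school. We follow it and take $(s,\emptyset)$ to be unacceptable. By Proposition~\ref{pro:exit}, the theorem is false otherwise. The domain $\mathbf D$ allows $(\emptyset,s)$ to be ranked anywhere.
\end{remark}

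A \emph{matching} $\mu$ gives each student a bundle $\mu(i)=(\mu^1(i),\mu^2(i))$ so that each set $\mu^t(s)=\{i:\mu^t(i)=s\}$ has at most $q_s^t$ members. It is \emph{individually rational} if every $\mu(i)$ is acceptable or equal to $(\emptyset,\emptyset)$. Student $i$ \emph{blocks} $\mu$ with bundle $b$ if $b\succ_i\mu(i)$ and, whenever $b^t=s\in S$, fewer than $q_s^t$ students in $\mu^t(s)$ outrank her at $s$. A matching is \emph{stable} if it is individually rational and nobody blocks it.\footnote{This covers the three forms of blocking in \citet{arm23}, in which a student changes her first coordinate, her second, or both. The quota condition is automatic for a coordinate that she keeps. As in their Example~1, she compares whole bundles.}

A stable matching is \emph{student-optimal} if every student weakly prefers it to every stable matching. A mechanism, which maps reported preferences to matchings, is \emph{group strategy-proof} on a domain if no nonempty set of students can all become strictly better off by misreporting within that domain. Sets of size one give \emph{strategy-proofness}.

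\section{Results}\label{sec:results}

We first replace bundles by seats.

\smallskip\noindent\textit{Seats.}
School $s$ has seats $(s,1),(s,2),\dots$. A continuing bundle $b$ at $s$ \emph{fits} seat $(s,k)$ if $k\le q_s^t$ for every period $t$ that $b$ uses. A seat $x$ is \emph{acceptable} to student $i$ if some acceptable bundle fits it, and $b_i(x)$ denotes her best such bundle. She has finitely many acceptable seats. She ranks them by $b_i(x)$, \emph{breaks ties in favor of the higher number}, and prefers each of them to having no seat. Hence:
\begin{itemize}
\item[(R)] The seats that $i$ prefers to $x$ are those fitted by a bundle she prefers to $b_i(x)$, together with the higher-numbered seats fitted by $b_i(x)$.
\end{itemize}

A \emph{seating} $\sigma$ places some students in distinct acceptable seats. It \emph{induces} the matching that gives $b_i(\sigma(i))$ to each seated student $i$ and $(\emptyset,\emptyset)$ to the others. This matching is individually rational. It respects the quotas because the users of period $t$ at $s$ sit in seats numbered at most $q_s^t$.

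\begin{example}
A school $s$ has quotas $(1,2)$ and priority order $i_1,i_2,i_3$. Students $i_1$ and $i_3$ accept only $(\emptyset,s)$, which fits seats 1 and 2. Student $i_2$ accepts only $(s,s)$, which fits seat 1 alone. If $i_1$ took seat 1, then $i_3$ would get seat 2 and $i_2$ would block. The tie-breaking rule sends $i_1$ to seat 2 and leaves seat 1 to $i_2$, which is stable.
\end{example}

The following count is what handles the complementarity.

\begin{lemma}\label{lem:count}
Let some students sit in distinct seats of school $s$, each with a continuing bundle at $s$. Let $i$ be a student and $b$ a continuing bundle at $s$. Suppose that
\begin{itemize}
\item[(a)] every seat that $b$ fits is held by someone who outranks $i$;
\item[(b)] for each seated student $j$, every higher-numbered seat that her bundle fits is held by someone who outranks $j$.
\end{itemize}
Then, for some period $t$ used by $b$, at least $q_s^t$ seated students outrank $i$ and use $t$.
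\end{lemma}

\begin{proof}
Let $k$ be the first seat not held by someone who outranks $i$. By (a), $b$ does not fit seat $k$. The holders of seats $1,\dots,k-1$ outrank $i$, so seat $k$ is not held by anyone who outranks one of them. By (b), their bundles do not fit it either. Each of these $k$ bundles therefore uses a period whose quota is below $k$. Being continuing, they all use the last period $t$ with $q_s^t<k$. The $k-1\ge q_s^t$ holders are the required students.
\end{proof}

We can now prove Theorem~1 of \citet{arm23}.

\begin{theorem}\label{thm:stable}
Every childcare allocation problem with preferences in $\mathbf D$, and in particular every problem with preferences in $\mathbf P$, has a stable matching.
\end{theorem}

\begin{proof}
Call a seating \emph{fair} if, whenever a student prefers an occupied seat to her own position, its holder outranks her. The empty seating is fair, so there is a fair seating $\sigma$ that no fair seating Pareto dominates. Nobody prefers an empty seat to her position in $\sigma$. Otherwise, moving the highest-priority such student into that seat would help her, hurt nobody and preserve fairness. Thus
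\begin{itemize}
\item[$(\star)$] every seat that a student prefers to her own position is held by someone who outranks her.
\end{itemize}

Let $\mu$ be the induced matching, and suppose $b\succ_i\mu(i)$. Then $b$ is acceptable, so it is a continuing bundle at some school $s$. Student $i$ prefers every seat that $b$ fits to her position, and each seated student prefers every higher seat that her bundle fits. So $(\star)$ gives (a) and (b). By Lemma~\ref{lem:count}, $i$ does not block with $b$.
\end{proof}

This completes the proof of existence. We turn to the mechanism.

\smallskip\noindent\textit{The mechanism $aSPDA$.}
At each step, a student who is not held by any school applies for her best acceptable bundle not yet denied to her. The school adds her to the students it holds. If a quota is now exceeded, it takes the earliest period in which this happens and rejects the lowest-priority user of that period. The process ends when nobody can apply. It is finite, since no application is repeated.

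\citet{arm23} let the priority-only students apply first and then introduce the others in a fixed order. We allow any order.\footnote{Their first step is ordinary deferred acceptance, whose outcome is unchanged when applications are made one at a time \citep{mw71}. They require evictions to respect priorities and both quotas without displaying a rule. The rule above makes this explicit: when both quotas are exceeded, one eviction restores both.}

\smallskip\noindent\textit{The walk.}
A school can process an application by using its seats. The applicant tries the highest seat that her bundle fits. If it is empty, she takes it. If not, the student of higher priority gets it, and the other is \emph{turned away} and tries the next lower seat, keeping her own bundle. This continues until someone takes an empty seat or has no seat left to try, in which case she is rejected. A bundle that fits a seat fits all lower ones, so the seated students always respect the quotas. Moreover, the holder of a seat only improves in priority, so:
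\begin{itemize}
\item[(H)] Once a seat has turned a student away, it is always held by someone who outranks her.
\end{itemize}

\begin{lemma}\label{lem:walk}
For preferences in $\mathbf D$, the walk makes the same rejections as $aSPDA$. A student $i$ sitting in $x$ holds $b_i(x)$, and the seats that have so far turned her away are exactly those she prefers to $x$. The final seating induces the outcome of $aSPDA$ and satisfies $(\star)$.
\end{lemma}

\begin{proof}
If a walk ends in an empty seat, no quota is exceeded and $aSPDA$ rejects nobody. Suppose it ends by rejecting $i$, who has bundle $b$. She has been turned away from every seat that $b$ fits, and each seated student from every higher seat that her own bundle fits. By (H) and Lemma~\ref{lem:count}, some period $t$ used by $b$ is filled by students who outrank $i$. So, counting $i$, period $t$ is over quota and she is its lowest-priority user. Let $t_0\le t$ be the earliest period over quota. Student $i$ uses $t_0$, since removing her restores the quotas, and every user of $t_0$ uses $t$. Hence she is the lowest-priority user of $t_0$, whom $aSPDA$ rejects.

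A student $i$ sitting in $x$ with bundle $b$ has been turned away by exactly the seats fitted by better bundles and the higher seats fitted by $b$. By (H), $x$ is not among these, so $b=b_i(x)$, and (R) gives the second claim. A student who ends without a seat has been turned away by all her acceptable seats. Now (H) gives $(\star)$.
\end{proof}

What remains is a standard argument for one-to-one markets, which we include for completeness.

\begin{lemma}\label{lem:block}
For preferences in $\mathbf D$, let $\sigma$ be the final seating of the walk and $\tau$ any seating. Suppose the set $B$ of students who prefer $\tau$ to $\sigma$ is nonempty. Then some $j\notin B$ prefers to $\tau(j)$ a seat whose $\tau$-holder she outranks.
\end{lemma}

\begin{proof}
Suppose not, and put $X=\tau(B)$. If $j\notin B$ weakly prefers $x\in X$ to $\sigma(j)$, then she strictly prefers $x$ to $\tau(j)$, because $\tau(j)\ne x$. Therefore:
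\begin{itemize}
\item[$(\dagger)$] If $j\notin B$ weakly prefers $x\in X$ to $\sigma(j)$, the $\tau$-holder of $x$ outranks $j$.
\end{itemize}
By $(\star)$, each $x\in X$ is held under $\sigma$ by someone who outranks its $\tau$-holder. By $(\dagger)$, that student is in $B$. Since $|X|=|B|$, we get $\sigma(B)=X$.

Let $\ell$ be the last member of $B$ to take her final seat $x\in X$, and let $i\in B$ be the $\tau$-holder of $x$. As $i$ prefers $x$ to $\sigma(i)$, we have $i\neq\ell$. So when $\ell$ arrives, $i$ is in her final seat and has already been turned away from $x$. By (H), $\ell$ displaces a student $j$ who outranks $i$. Then $j\notin B$, because the other members of $B$ no longer move, and $j$ prefers $x$ to $\sigma(j)$. This contradicts $(\dagger)$.
\end{proof}

The next result contains Theorem~2 of \citet{arm23}.

\begin{theorem}\label{thm:sp}
On $\mathbf D$, and hence on $\mathbf P$, the mechanism $aSPDA$ is group strategy-proof for students and returns the student-optimal stable matching, whatever the order of applications.
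\end{theorem}

\begin{proof}
Let $\sigma$ be the final seating under truthful reports, and $\mu$ the induced matching. The second paragraph of the proof of Theorem~\ref{thm:stable} uses only $(\star)$, so $\mu$ is stable.

Suppose that every member of a group gains from a joint misreport, and let $\tau$ be the final seating of that run. Each member's new seat is fitted by a bundle that she truly prefers to her bundle in $\mu$. So $\tau$ is a seating for the true preferences, and the whole group lies in $B$. Lemma~\ref{lem:block} gives a truthful student who prefers to her position in $\tau$ a seat whose holder she outranks. This contradicts $(\star)$ for that run.

Finally, suppose that some student prefers a stable matching $\nu$ to $\mu$. Run the walk with each student $i$ applying only for $\nu(i)$, if it is not $(\emptyset,\emptyset)$. No quota is exceeded, so nobody is rejected. The final seating $\tau$ thus puts each applicant $i$ in a seat that $\nu(i)$ fits, and $B\ne\emptyset$. By Lemma~\ref{lem:block}, some $j$ prefers to $\tau(j)$ a seat $x=(s,k)$ whose $\tau$-holder she outranks. Put $b=b_j(x)$, which she weakly prefers to $\nu(j)$. If $b=\nu(j)$, then $x$ is higher than $\tau(j)$ and turned her away in this run, contrary to (H). So $b\succ_j\nu(j)$. For each period $t$ used by $b$, the students in $\nu^t(s)$ sit in seats $1,\dots,q_s^t$. One of these seats is $x$, whose holder does not outrank $j$. Hence $j$ blocks $\nu$ with $b$, a contradiction.
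\end{proof}

\subsection{Limits of the domain}

Proposition~1 of \citet{arm23} concerns a student who accepts a bundle split between two schools. The other way to leave $\mathbf D$ is to accept a first-period slot alone. This can also destroy existence.

\begin{proposition}\label{pro:exit}
There is a problem with no stable matching in which all acceptable bundles are continuing, except for one bundle $(s,\emptyset)$ of one student.
\end{proposition}

\begin{proof}
Let all quotas be 1. The acceptable bundles, in order of preference, and the priorities are
\[
\begin{array}{ll}
i_1:\ (s_2,s_2),\ (s_1,\emptyset); \qquad & s_1:\ i_1,i_2,i_3;\\
i_2:\ (s_1,s_1); & s_2:\ i_3,i_1,i_2.\\
i_3:\ (\emptyset,s_1),\ (\emptyset,s_2); &
\end{array}
\]
Suppose a stable matching exists. If $i_1$ has $(s_2,s_2)$, then $i_2$ has $(s_1,s_1)$, or she would block with it. So $i_3$ has nothing and blocks with $(\emptyset,s_2)$. If $i_1$ does not have $(s_2,s_2)$, then $i_3$ has $(\emptyset,s_2)$ and $i_1$ has $(s_1,\emptyset)$, or $i_1$ would block. So $i_2$ has nothing, and $i_3$ blocks with $(\emptyset,s_1)$.
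\end{proof}

\section{Concluding remarks}\label{sec:conclusion}

With a common priority order and continuing bundles, a student who needs slots in two periods can be treated as a student who needs one numbered seat. Lemma~\ref{lem:count} carries stability from seats back to bundles, and the rest is the theory of one-to-one matching.

No step in the proofs of Theorems~\ref{thm:stable} and~\ref{thm:sp} uses the number of periods. Suppose there are $T$ periods with arbitrary quotas, and each school keeps one strict priority order throughout. Call a bundle continuing if it consists of slots at one school from some entry period through period $T$. If only such bundles are acceptable, both theorems hold with the same proofs. This establishes, in that form, the extension to longer horizons that \citet{arm23} mention in a footnote.

\begin{thebibliography}{99}

\bibitem[Abdulkadiro\u{g}lu(2005)]{a05}
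Abdulkadiro\u{g}lu, A. (2005), ``College admissions with affirmative action.'' \emph{International Journal of Game Theory}, 33, 535--549.

\bibitem[Abdulkadiro\u{g}lu and S\"onmez(2003)]{as03}
Abdulkadiro\u{g}lu, A. and T. S\"onmez (2003), ``School choice: A mechanism design approach.'' \emph{American Economic Review}, 93, 729--747.

\bibitem[Atay and Romero-Medina(2023)]{arm23}
Atay, A. and A. Romero-Medina (2023), ``Complementarities in childcare allocation under priorities.'' arXiv:2308.14689.

\bibitem[Bir\'o et al.(2010)]{bfim10}
Bir\'o, P., T. Fleiner, R. W. Irving, and D. F. Manlove (2010), ``The college admissions problem with lower and common quotas.'' \emph{Theoretical Computer Science}, 411, 3136--3153.

\bibitem[Bonin and de Mier(2006)]{bm06}
Bonin, J. E. and A. de Mier (2006), ``Lattice path matroids: Structural properties.'' \emph{European Journal of Combinatorics}, 27, 701--738.

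\bibitem[Cormen et al.(2009)]{clrs09}
Cormen, T. H., C. E. Leiserson, R. L. Rivest, and C. Stein (2009), \emph{Introduction to Algorithms}, 3rd edition. MIT Press.

\bibitem[Dubins and Freedman(1981)]{df81}
Dubins, L. E. and D. A. Freedman (1981), ``Machiavelli and the Gale--Shapley algorithm.'' \emph{American Mathematical Monthly}, 88, 485--494.

\bibitem[Ehlers and Yenmez(2026)]{ey26}
Ehlers, L. and M. B. Yenmez (2026), ``Priority blockers: Welfare and incentives in matching under general constraints.'' arXiv:2609.25481.

\bibitem[Fleiner(2003)]{f03}
Fleiner, T. (2003), ``A fixed-point approach to stable matchings and some applications.'' \emph{Mathematics of Operations Research}, 28, 103--126.

\bibitem[Gale and Shapley(1962)]{gs62}
Gale, D. and L. S. Shapley (1962), ``College admissions and the stability of marriage.'' \emph{American Mathematical Monthly}, 69, 9--15.

\bibitem[Gale and Sotomayor(1985)]{gs85}
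Gale, D. and M. Sotomayor (1985), ``Some remarks on the stable matching problem.'' \emph{Discrete Applied Mathematics}, 11, 223--232.

\bibitem[Hafalir et al.(2013)]{hyy13}
Hafalir, I. E., M. B. Yenmez, and M. A. Yildirim (2013), ``Effective affirmative action in school choice.'' \emph{Theoretical Economics}, 8, 325--363.

\bibitem[Hatfield and Milgrom(2005)]{hm05}
Hatfield, J. W. and P. R. Milgrom (2005), ``Matching with contracts.'' \emph{American Economic Review}, 95, 913--935.

\bibitem[Kennes et al.(2014)]{kmt14}
Kennes, J., D. Monte, and N. Tumennasan (2014), ``The day care assignment: A dynamic matching problem.'' \emph{American Economic Journal: Microeconomics}, 6, 362--406.

\bibitem[Kominers and S\"onmez(2016)]{ks16}
Kominers, S. D. and T. S\"onmez (2016), ``Matching with slot-specific priorities: Theory.'' \emph{Theoretical Economics}, 11, 683--710.

\bibitem[McVitie and Wilson(1971)]{mw71}
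McVitie, D. G. and L. B. Wilson (1971), ``The stable marriage problem.'' \emph{Communications of the ACM}, 14, 486--490.

\bibitem[Roth(1982)]{r82}
Roth, A. E. (1982), ``The economics of matching: Stability and incentives.'' \emph{Mathematics of Operations Research}, 7, 617--628.

\bibitem[Sotomayor(1996)]{s96}
Sotomayor, M. (1996), ``A non-constructive elementary proof of the existence of stable marriages.'' \emph{Games and Economic Behavior}, 13, 135--137.

\bibitem[Wu and Roth(2018)]{wr18}
Wu, Q. and A. E. Roth (2018), ``The lattice of envy-free matchings.'' \emph{Games and Economic Behavior}, 109, 201--211.

\end{thebibliography}

\end{document}
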